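\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\allowdisplaybreaks[4]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\PPP}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A strong law of large numbers\\for predicting ever further ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note finds necessary and sufficient moment conditions
  for the strong law of large numbers
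  when $N$ random variables are predicted $K_N$ steps ahead
  and the horizon $K_N$ grows with $N$, by at most 1 at a time.
  For stationary sequences, integrability alone is enough
  if and only if $K_{2N}-K_N$ is bounded,
  so that the critical horizon is of the order $\ln N$;
  for every other horizon we identify the moment that is needed.
  For sequences that are only identically distributed
  and horizons $O(N^{1-\delta})$,
  the criterion is the same with a sum in place of a supremum.
  The main tool is a new maximal inequality.
  It also shows that Birkhoff's ergodic theorem remains true,
  under integrability alone and for all these horizons,
  when the $n$th observation is replaced by its forecast made $K_n$ steps earlier.
\end{abstract}

\section{Introduction}

Let $(Y_n)$ be adapted to a filtration $(\FFF_n)$.
Vovk \cite{Vovk} showed that the forecasts $\E(Y_n\mid\FFF_{n-K})$
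of uniformly bounded $Y_1,\dots,Y_N$ have a small average error
with high probability as long as $K=o(N)$.
He asked for laws that do not need boundedness,
and for strong laws in which the horizon increases.
This note treats the two problems together: when is it true that
\begin{equation}\label{eq:common}
  \frac1N\sum_{n=1}^N\bigl(Y_n-\E(Y_n\mid\FFF_{n-K_N})\bigr)\to0
  \quad\text{a.s.}?
\end{equation}
As in Kolmogorov's strong law, we look for a condition
on the distribution of $Y_n$ that is both necessary and sufficient.

Roughly, an integrable stationary sequence can be predicted
$O(\ln N)$ steps ahead and in general no further,
and each longer horizon costs a definite additional moment.
The obstacle is not the length of the horizon.
It is the number of different horizons that are tried on the same observations
while $N$ doubles.
Indeed, if each observation is forecast only once, at its own horizon,
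the resulting law
\begin{equation}\label{eq:own}
  \frac1N\sum_{n=1}^N\bigl(Y_n-\E(Y_n\mid\FFF_{n-K_n})\bigr)\to0
  \quad\text{a.s.}
\end{equation}
turns out to hold for all integrable stationary sequences,
even if $K_n$ grows linearly.

For stationary sequences with $\E(|Y_0|\ln^+|Y_0|)<\infty$,
both laws follow from Doob's inequality
and the generalized ergodic theorem of Maker \cite{Maker} and Breiman \cite{Breiman}.
That theorem, like Kachurovskii's martingale ergodic theorem \cite{Kachurovskii},
requires an integrable supremum.
The requirement cannot be dropped in general \cite{AR},
and it cannot be dropped for one-step-ahead forecasts
with a growing memory \cite[Theorem~2]{MW}.
Podvigin \cite{Podvigin} removed it for $\sigma$-algebras invariant under the shift,
which in our setting would mean that $\FFF_n$ does not depend on $n$.
A dichotomy between $L^1$ and $L\log L$ for two commuting transformations
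is proved in \cite{HS}.
Without stationarity, the closest result is Elton's \cite{Elton}:
the class $L\log L$ is the exact one
for identically distributed martingale differences.

Section~\ref{sec:main} states the criterion for \eqref{eq:common}.
Section~\ref{sec:ergodic} proves a maximal inequality and \eqref{eq:own}.
The two halves of the criterion are established
in Sections~\ref{sec:sufficiency} and~\ref{sec:necessity}.
Section~\ref{sec:decision} draws a consequence for decision making,
and Section~\ref{sec:conclusion} lists what remains open.
Appendix~\ref{app:bounded} deals with bounded variables and very long horizons.

\section{A strong law in the form of a criterion}
\label{sec:main}

Filtrations $(\FFF_n)$ are indexed by $n\in\Z$,
and for an integrable $Y_n$ we write
\[
  Y_n^{[K]}:=\E(Y_n\mid\FFF_{n-K}).
\]
An adapted sequence $(Y_n)$ is \emph{stationary}
if there is an invertible measure-preserving transformation $T$
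of the probability space, with a measurable inverse, such that
$Y_n=Y_0\circ T^n$ and $\FFF_n=T^{-n}\FFF_0$ for all $n$.
Then $Y_n^{[K]}=Y_0^{[K]}\circ T^n$ a.s.
Ergodicity is not assumed,
and $\FFF_n$ may contain side information in addition to the past observations.

A \emph{horizon sequence} is a sequence $K_1,K_2,\dots$ of positive integers
with $K_{n+1}-K_n\in\{0,1\}$.
In other words, neither the horizons $K_n$
nor the times $n-K_n$ at which the forecasts in \eqref{eq:own} are issued
ever decrease.
For $j=0,1,\dots$ and $y\ge0$ set
\begin{equation}\label{eq:ell}
  k_j:=K_{2^j},
  \quad
  D_j:=k_{j+1}-k_j+1,
  \quad
  \ell_j(y):=\ln\bigl(1+D_j\min(1,2^{-j}y)\bigr).
\end{equation}
Thus $D_j\le2^j+1$ is the number of horizons used in \eqref{eq:common}
for $N\in[2^j,2^{j+1}]$.
The functions $\ell_j$ are nondecreasing and concave,
and $\ell_j(cy)\le c\,\ell_j(y)$ for $c\ge1$.

\begin{theorem}\label{thm:main}
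  Let $(K_N)$ be a horizon sequence
  and $\nu$ be a probability measure on $\R$ with $\int|y|\,\nu(\mathrm{d}y)<\infty$.
  \begin{itemize}
  \item[(a)]
    The law \eqref{eq:common} holds for every stationary sequence
    with $Y_0$ distributed as $\nu$ if and only if
    \begin{equation}\label{eq:sup}
      \int|y|\,\sup_{j\ge0}\ell_j(|y|)\,\nu(\mathrm{d}y)<\infty.
    \end{equation}
  \item[(b)]
    Suppose $K_N=O(N^{1-\delta})$ for some $\delta>0$.
    The law \eqref{eq:common} holds for every adapted sequence
    with all $Y_n$ distributed as $\nu$ if and only if
    \begin{equation}\label{eq:sum}
      \int|y|\,\sum_{j\ge0}\ell_j(|y|)\,\nu(\mathrm{d}y)<\infty.
    \end{equation}
  \end{itemize}
  If the condition in (a) or (b) fails,
  there is a sequence of the corresponding kind, ergodic in case (a),
  for which the averages in \eqref{eq:common} are almost surely unbounded.
\end{theorem}

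Here ``every'' refers to all probability spaces and filtrations.
The following table shows which function of $y=|Y_n|$ has to be integrable
for typical horizons
(only large $N$ and large $y$ matter).
\begin{center}
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{lll}
    \hline
    horizon $K_N$ & stationary & identically distributed\\
    \hline
    constant, or $\lceil c\ln N\rceil$ & $y$ & $y\ln y$\\
    $\lceil(\ln N)^\beta\rceil$, $\beta>1$ & $y\ln\ln y$ & $y\ln y\ln\ln y$\\
    $\lceil N^\beta\rceil$, $0<\beta<1$ & $y\ln y$ & $y(\ln y)^2$\\
    \hline
  \end{tabular}
\end{center}
For a constant horizon we recover the conditions of Birkhoff and Elton.
Since the function $\sup_j\ell_j$ is bounded exactly when the sequence $(D_j)$ is,
part (a) has the following consequence.

\begin{corollary}
  For a horizon sequence $(K_N)$,
  the law \eqref{eq:common} holds for all integrable stationary sequences
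  if and only if $\sup_N(K_{2N}-K_N)<\infty$.
  In particular, this requires $K_N=O(\ln N)$.
\end{corollary}

Besides textbook facts about martingales and ergodic averages,
the proofs use only \cite[Theorem~1]{Vovk}:
if $Y_1,\dots,Y_N$ are adapted and $|Y_n|\le1$, then for all $K\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:Vovk}
  \P\left(
    \left|\sum_{n=1}^N\bigl(Y_n-Y_n^{[K]}\bigr)\right|
    \ge\sqrt{8K(N+K)\ln\frac2\epsilon}
  \right)<\epsilon.
\end{equation}

\section{An ergodic theorem for forecasts}
\label{sec:ergodic}

We prove \eqref{eq:own} in a slightly stronger form, which allows weights.

\begin{theorem}\label{thm:ergodic}
  Let $(K_n)$ be a horizon sequence and $(Y_n)$ be stationary and integrable.
  Then, for any $c>0$,
  \begin{equation}\label{eq:maximal}
    \P\left(\sup_N\frac1N\sum_{n=1}^N\bigl|Y_n^{[K_n]}\bigr|>c\right)
    \le\frac{90\,\E|Y_0|}{c}.
  \end{equation}
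  If $C_n$ is $\FFF_{n-K_n}$-measurable and $|C_n|\le1$ for all $n$, then
  \begin{equation}\label{eq:weighted}
    \frac1N\sum_{n=1}^N C_n\bigl(Y_n-Y_n^{[K_n]}\bigr)\to0\quad\text{a.s.}
  \end{equation}
\end{theorem}

The two extreme cases of \eqref{eq:maximal} are classical
(see \cite{Krengel}), with a better constant.
A constant horizon gives the maximal ergodic inequality for $T$,
and $K_n=n$ gives Hopf's inequality
for the Markov operator $f\mapsto\E(f\circ T\mid\FFF_0)$.
Between the extremes the forecasts no longer arise by iterating one operator.

Our proof is a trading argument in the spirit of \cite{SV},
combined with the usual device of counting the time origins
from which the averages become large.
We own one unit of each $Y_m$.
Each origin $t$ offers to buy $Y_m$ at its forecast for horizon $K_{m-t}$,
and we sell a little whenever the running average of the offers from $t$ exceeds 1.
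The amounts are chosen so that on every path the average price obtained is at least 1,
and the total amount sold is at least a fixed multiple
of the number of origins with a large average.
The prices being fair, there cannot be many such origins.

\begin{proof}[Proof of \eqref{eq:maximal}]
  We may assume $Y_n\ge0$ and $c=4$.
  Fix positive integers $M$ and $N_0$.
  The indices below range over $0\le t<M$ and $t<m\le M+2N_0$.
  Set $\phi(a):=\min((a-1)^+,1)$ and
  \begin{gather*}
    Z_{t,m}:=Y_m^{[K_{m-t}]},
    \qquad
    a_{t,m}:=\frac{1}{m-t}\sum_{i=t+1}^m Z_{t,i},
    \qquad
    \pi_{t,m}:=\frac{\phi(a_{t,m})}{3(m-t)},\\
    U_{t,m}:=\exp\Bigl(-\sum_{t'<t}\pi_{t',m}\Bigr),
    \qquad
    s_{t,m}:=U_{t,m}\pi_{t,m},
    \qquad
    \sigma_m:=\sum_t s_{t,m}.
  \end{gather*}
  Here $s_{t,m}$ is the amount of $Y_m$ sold to the origin $t$.
  As $e^{-1/3}\pi\le1-e^{-\pi}\le\pi$ for $\pi\in[0,1/3]$,
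  telescoping in $t$ gives
  \begin{equation}\label{eq:stock}
    1-U_{t,m}\le\sigma_m\le e^{1/3}.
  \end{equation}
  By the definition of a horizon sequence,
  the time $m-K_{m-t}$ is nondecreasing in both $t$ and $m$.
  Since $s_{t,m}$ is a function of the $Z_{t',i}$ with $t'\le t$ and $i\le m$,
  it is $\FFF_{m-K_{m-t}}$-measurable. Therefore
  \begin{equation}\label{eq:fair}
    \E\sum_{t,m}s_{t,m}Z_{t,m}
    =\E\sum_m\sigma_mY_m
    \le e^{1/3}(M+2N_0)\,\E Y_0.
  \end{equation}

  Next we show that, for each $t$,
  \begin{equation}\label{eq:price}
    \sum_m s_{t,m}Z_{t,m}\ge\sum_m s_{t,m}.
  \end{equation}
  For $\theta\in[1,2]$ let $W_m:=\sum_{i=t+1}^m(Z_{t,i}-\theta)$, with $W_t:=0$.
  By convexity,
  \[
    W_m^+-W_{m-1}^+
    \le\I\{W_m>0\}(Z_{t,m}-\theta)
    \le\I\{a_{t,m}>\theta\}(Z_{t,m}-1).
  \]
  Summing over $m$ and integrating over $\theta$, we see that all partial sums
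  $\sum_{i=t+1}^m\phi(a_{t,i})(Z_{t,i}-1)$ are nonnegative.
  So \eqref{eq:price} will follow by summation by parts
  once we check that $U_{t,m}/(m-t)$ is nonincreasing in $m$.

  Let $t'<t$ and $n':=m-t'$.
  We have $a_{t',m+1}\ge\min(a_{t',m},2)\,n'/(n'+1)$,
  and hence $\phi(a_{t',m+1})\ge\phi(a_{t',m})-2/(n'+1)$.
  Consequently,
  \[
    \pi_{t',m}-\pi_{t',m+1}
    \le\frac13\left(\frac{1}{n'(n'+1)}+\frac{2}{(n'+1)^2}\right)
    \le\frac{1}{n'(n'+1)}.
  \]
  Summing over $t'<t$, for which $n'>n:=m-t$, we obtain
  \[
    \ln\frac{U_{t,m+1}}{U_{t,m}}\le\frac1{n+1}\le\ln\frac{n+1}{n}.
  \]
  This is the required monotonicity, and \eqref{eq:price} is proved.

  Call $t$ \emph{bad} if $a_{t,t+n}>4$ for some $n\le N_0$.
  For such $t$ and $n$ and all $m\in(t+n,t+2n]$ we have $a_{t,m}\ge2$,
  so that $\pi_{t,m}\ge1/(6n)$.
  By \eqref{eq:stock}, $1\le6ns_{t,m}+\sigma_m$ for these $m$.
  Averaging over them shows that
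  \[
    \sum_m s_{t,m}\ge\frac1{12}
    \qquad\text{or}\qquad
    \sum_{m=t+1}^{t+2n}\sigma_m\ge\frac{2n}{4}.
  \]
  Let $S:=\sum_{t,m}s_{t,m}=\sum_m\sigma_m$.
  At most $12S$ origins are of the first kind.
  At most $4S$ are of the second kind:
  take the smallest such $t$ with its $n$,
  discard the origins $t,\dots,t+2n-1$, and repeat;
  the resulting intervals $(t,t+2n]$ are disjoint.
  So there are at most $16S$ bad origins.
  By stationarity, \eqref{eq:price}, and \eqref{eq:fair},
  \[
    M\,\P(0\text{ is bad})\le16e^{1/3}(M+2N_0)\,\E Y_0.
  \]
  It remains to let $M\to\infty$ and then $N_0\to\infty$,
  and to notice that $64e^{1/3}<90$.
\end{proof}

Convergence for bounded sequences follows
by the standard argument of Maker and Breiman.

\begin{lemma}\label{lem:bounded}
  Both \eqref{eq:common} and \eqref{eq:weighted}
  hold for every bounded stationary sequence and every horizon sequence.
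\end{lemma}

\begin{proof}
  Let $K_\infty:=\lim_nK_n\le\infty$ and fix a finite $K$, $1\le K\le K_\infty$.
  For all large $n$, $C_n$ is $\FFF_{n-K}$-measurable.
  By \eqref{eq:Vovk} with $\epsilon:=N^{-2}$ and the Borel--Cantelli lemma,
  both statements hold when the forecasts are replaced by $Y_n^{[K]}$.
  Let $R_n$ be the supremum of $|Y_n^{[K']}-Y_n^{[K]}|$
  over finite $K'\in[K,K_\infty]$.
  In both statements the upper limit of the absolute value of the average
  is then at most $\lim_N\frac1N\sum_{n\le N}R_n$.
  By Birkhoff's theorem this limit exists and has expectation $\E R_0$.
  If $K_\infty<\infty$, take $K:=K_\infty$, which gives $R_0=0$.
  Otherwise $\E R_0\to0$ as $K\to\infty$,
  because the bounded reverse martingale $Y_0^{[K]}$ converges a.s.
\end{proof}

\begin{proof}[Proof of \eqref{eq:weighted}]
  Apply Lemma~\ref{lem:bounded} to $Y_n\I\{|Y_n|\le H\}$,
  and apply Birkhoff's theorem and \eqref{eq:maximal} to $X_n:=|Y_n|\I\{|Y_n|>H\}$.
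  The upper limit of the absolute value of the average in \eqref{eq:weighted}
  then exceeds $2\epsilon$ with probability at most $91\,\E X_0/\epsilon$,
  which tends to 0 as $H\to\infty$.
\end{proof}

Theorem~\ref{thm:ergodic} also controls the averages in \eqref{eq:common}
along $N=2^j$.

\begin{corollary}\label{cor:dyadic}
  If $(X_n)$ is stationary, nonnegative, and integrable, and $c>0$, then
  \[
    \P\left(\sup_j2^{-j}\sum_{n=1}^{2^j}X_n^{[k_j]}>c\right)
    \le\frac{2700\,\E X_0}{c}.
  \]
\end{corollary}

\begin{proof}
  Since $k_{j+1}-k_j\le2^j$, there is a horizon sequence $(K'_n)$
  with $K'_n=k_j$ for all $n\in[4\cdot2^j,6\cdot2^j]$ and all $j$.
  By \eqref{eq:maximal}, the event
  $E:=\{\sup_N\frac1N\sum_{n\le N}X_n^{[K'_n]}>c/6\}$
  has probability at most $540\,\E X_0/c$.
  If $\sum_{n\le2^j}X_n^{[k_j]}(\omega)>c2^j$,
  then $T^{-t}\omega\in E$ for all $t\in[4\cdot2^j,5\cdot2^j]$,
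  as we see by taking $N:=6\cdot2^j$.
  So some ergodic average of $\I_E$ for $T^{-1}$ exceeds $1/5$ at $\omega$.
  By the maximal ergodic inequality this has probability at most $5\P(E)$.
\end{proof}

\section{Sufficiency of the moment conditions}
\label{sec:sufficiency}

It remains to pay for the $D_j$ horizons used between $2^j$ and $2^{j+1}$.
The next lemma does this, and it does not need stationarity.
As in Gundy's decomposition \cite{Gundy}, we split each forecast by height.
The low parts are handled by orthogonality across observations
and the high parts by Doob's inequality.

\begin{lemma}\label{lem:block}
  Let $X_1,\dots,X_M$ be nonnegative and integrable,
  $1\le k\le k'$, $D:=k'-k+1$, and $x>0$. Set
  \[
    u(y):=\sum_{n=1}^M\left(\E\bigl(X_n^{[k]}-y\bigr)^+-\E\bigl(X_n^{[k']}-y\bigr)^+\right),
  \]
  which is nonnegative by Jensen's inequality. Then
  \begin{equation}\label{eq:block}
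    \P\left(
      \sum_{n=1}^MX_n^{[k']}\le\frac x2,\;
      \max_{k\le K\le k'}\sum_{n=1}^MX_n^{[K]}>3x
    \right)
    \le\frac{10}{x}\int_0^x\frac{u(y)}{y+x/D}\dd y.
  \end{equation}
\end{lemma}

\begin{proof}
  Set $R:=x/D$, $X_n^*:=\max_{k\le K\le k'}X_n^{[K]}$, and
  \[
    V_n:=\bigl(X_n^*-\max(R,2X_n^{[k']})\bigr)^+,
    \qquad
    e_{n,i}:=\min(X_n^{[i]},R)-\min(X_n^{[i+1]},R).
  \]
  We have $(X_n^{[K]}-R)^+\le V_n+(2X_n^{[k']}-R)^+$ for $K\in[k,k']$,
  and $(2z-R)^++\min(z,R)\le2z$ for $z\ge0$. Therefore
  \[
    X_n^{[K]}\le2X_n^{[k']}+\sum_{i=K}^{k'-1}e_{n,i}+V_n.
  \]
  By concavity,
  $e_{n,i}\le\tilde e_{n,i}:=e_{n,i}-\E(e_{n,i}\mid\FFF_{n-i-1})$.
  So on the event in \eqref{eq:block} at least one of
  \[
    W:=\sum_{i=k}^{k'-1}\left|\sum_{n=1}^M\tilde e_{n,i}\right|,
    \qquad
    V:=\sum_{n=1}^M\min(V_n,x)\,\I\{X_n^{[k']}\le x/2\}
  \]
  is at least $x$.

  For a fixed $i$ the $\tilde e_{n,i}$ are martingale differences in $n$,
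  and the Cauchy--Schwarz inequality gives $\E W^2\le D\sum_{n,i}\E e_{n,i}^2$.
  The function $\Phi(z):=\int_0^R(z-y)^+\dd y$, $z\ge0$,
  has the nondecreasing 1-Lipschitz derivative $\Phi'(z)=\min(z,R)$, and so
  \[
    \bigl(\Phi'(z')-\Phi'(z)\bigr)^2\le2\bigl(\Phi(z')-\Phi(z)-\Phi'(z)(z'-z)\bigr).
  \]
  With $z:=X_n^{[i+1]}$ and $z':=X_n^{[i]}$ the last term has mean 0.
  Telescoping in $i$ yields $\sum_{n,i}\E e_{n,i}^2\le2\int_0^Ru(y)\dd y$, whence
  \[
    \P(W\ge x)\le\frac2x\int_0^R\frac{u(y)}{R}\dd y
    \le\frac4x\int_0^x\frac{u(y)}{y+R}\dd y.
  \]

  The $n$th term of $V$ is at most
  $2\int_{R/2}^x\I\{X_n^{[k']}\le y,\,X_n^*>2y\}\dd y$.
  Apply Doob's maximal inequality to the nonnegative submartingale
  $(X_n^{[K]}-y)^+\I\{X_n^{[k']}\le y\}$, $K=k',k'-1,\dots,k$,
  and then Jensen's inequality on the event $\{X_n^{[k']}>y\}$:
  \begin{align*}
    y\,\P\bigl(X_n^{[k']}\le y,\,X_n^*>2y\bigr)
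    &\le\E\left(\bigl(X_n^{[k]}-y\bigr)^+\I\{X_n^{[k']}\le y\}\right)\\
    &\le\E\bigl(X_n^{[k]}-y\bigr)^+-\E\bigl(X_n^{[k']}-y\bigr)^+.
  \end{align*}
  By Markov's inequality,
  \[
    \P(V\ge x)\le\frac2x\int_{R/2}^x\frac{u(y)}{y}\dd y
    \le\frac6x\int_0^x\frac{u(y)}{y+R}\dd y.
  \]
  Adding the two bounds gives \eqref{eq:block}.
\end{proof}

Let $E_j$ be the event in \eqref{eq:block}
for $M:=2^{j+1}$, $k:=k_j$, $k':=k_{j+1}$, and $x:=2^j$.
The functions \eqref{eq:ell} enter through the identity
\begin{equation}\label{eq:ell-integral}
  \ell_j(z)=\int_0^{\min(z,2^j)}\frac{\mathrm{d}y}{y+2^j/D_j}.
\end{equation}
Without stationarity we pay for each $j$ separately, which produces a sum.
With stationarity the functions $u$ for different $j$ telescope,
which produces a supremum.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}(a)]
  Let $G(y):=\sup_jD_j\min(1,2^{-j}y)\le2y$ and $L:=\ln(1+G)=\sup_j\ell_j$.
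  The function $G$ is nondecreasing and $G(y)/y$ is nonincreasing.
  Hence $\rho_j:=2^j/G(2^j)$ is nondecreasing in $j$, and $\rho_j\le2^j/D_j$.
  For $y\ge0$ set
  \[
    \kappa_j(y):=\frac{\I\{y\le2^j\}}{y+\rho_j},
    \qquad\text{so that}\qquad
    \int_0^\infty\kappa_j=L(2^j).
  \]

  Fix $\epsilon,H>0$, and let $X_n:=|Y_n|\I\{|Y_n|>H\}/\epsilon$
  and $v_j(y):=\E(X_0^{[k_j]}-y)^+$.
  By Lemma~\ref{lem:block} and stationarity,
  $\P(E_j)\le20\int(v_j-v_{j+1})\kappa_j$.
  Summation by parts gives
  \[
    \frac1{20}\sum_{j\ge0}\P(E_j)
    \le\int v_0\kappa_0+\sum_{j\ge1}\int v_j(\kappa_j-\kappa_{j-1}).
  \]
  The function $\kappa_j-\kappa_{j-1}$ is nonpositive on $[0,2^{j-1}]$
  and nonnegative to the right of $2^{j-1}$,
  while $v_j$ is nonincreasing and $v_j(y)\le\E(X_0\I\{X_0>y\})$. So
  \[
    \int v_j(\kappa_j-\kappa_{j-1})
    \le\E\bigl(X_0\I\{X_0>2^{j-1}\}\bigr)\bigl(L(2^j)-L(2^{j-1})\bigr).
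  \]
  Together with $\int v_0\kappa_0\le L(1)\,\E X_0$ and \eqref{eq:sup}, this shows that
  \[
    \sum_j\P(E_j)\le20\,\E\bigl(X_0L(\max(1,2X_0))\bigr)<\infty.
  \]
  Almost surely, only finitely many $E_j$ happen.

  By Corollary~\ref{cor:dyadic} with $c:=1/4$,
  outside an event of probability at most $10800\,\E X_0$
  the first inequality in the definition of $E_j$ holds for all $j$.
  The second one then fails for all large $j$, a.s.,
  and so $\limsup_N\frac1N\sum_{n\le N}X_n^{[K_N]}\le3$.
  By Birkhoff's theorem, $\lim_N\frac1N\sum_{n\le N}X_n\le1$
  outside an event of probability at most $\E X_0$.
  Applying Lemma~\ref{lem:bounded} to $Y_n\I\{|Y_n|\le H\}$, we conclude that
  \[
    \P\left(\limsup_N\left|\frac1N\sum_{n=1}^N\bigl(Y_n-Y_n^{[K_N]}\bigr)\right|>4\epsilon\right)
    \le10801\,\E X_0.
  \]
  The right-hand side tends to 0 as $H\to\infty$, and $\epsilon$ is arbitrary.
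\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}(b)]
  For $N\in[2^j,2^{j+1})$ we truncate all $Y_n$ at $H_j:=2^{\delta j/4}$.
  By \eqref{eq:Vovk} with error probability $N^{-2}$ and the Borel--Cantelli lemma,
  the variables $Y_n\I\{|Y_n|\le H_j\}$ contribute $O(N^{1-\delta/4}\sqrt{\ln N})$
  to the sum in \eqref{eq:common}, a.s.

  Fix $\epsilon>0$ and, for the given $j$, let $X_n:=|Y_n|\I\{|Y_n|>H_j\}/\epsilon$.
  Since $\sum_j\ell_j(y)\ge\ln y$, condition \eqref{eq:sum} implies
  $\sum_j\E(|Y_1|\I\{|Y_1|>H_j\})<\infty$.
  By Markov's inequality and the Borel--Cantelli lemma,
  both $\sum_{n\le2^{j+1}}X_n$ and $\sum_{n\le2^{j+1}}X_n^{[k_{j+1}]}$
  are at most $2^j/2$ for all large $j$, a.s.
  With $f:=|Y_1|/\epsilon$ we have $u(y)\le2^{j+1}\E(f\I\{f>y\})$ in Lemma~\ref{lem:block}.
  By \eqref{eq:ell-integral}, $\P(E_j)\le20\,\E(f\ell_j(f))$,
  and this is summable by \eqref{eq:sum}.
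  So $\sum_{n\le N}X_n^{[K_N]}\le3N$ for all large $N$, a.s.
  The upper limit of the absolute value of the average in \eqref{eq:common}
  is therefore at most $4\epsilon$ a.s.
\end{proof}

\begin{remark}
  The last proof only uses that each $|Y_n|$ is stochastically dominated
  by one random variable whose distribution satisfies \eqref{eq:sum}.
\end{remark}

\section{Optimality of the moment conditions}
\label{sec:necessity}

Our counterexamples are built from rare large observations
whose dates are announced digit by digit.
Suppose the announcement is completed at a certain moment,
and $r$ steps before that moment the date is known to within about $r$.
Suppose also that the horizon happens to equal
the lag between the end of the announcement and the date.
Then the step lying $r$ steps before the date
is often given probability about $1/r$ of being the date.
These probabilities add up to a logarithm,
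so that the same observation is forecast many times over.
No fixed horizon is likely to equal the lag,
but \eqref{eq:common} tries all horizons in $[k_j,k_{j+1}]$.

\begin{lemma}\label{lem:announce}
  Let $h,j\ge2$ be integers, $b:=\max(1,2^{j-h})$,
  and $\ell:=\ell_j(2^h)=\ln(1+D_j/b)$.
  Suppose $b\le D_j$, and let $\alpha,q\in(0,1]$.
  There are a stationary $\{0,1\}$-valued sequence $(\xi_n)$, with $T$ mixing,
  and an event $A$ such that
  \begin{equation}\label{eq:announce-1}
    \E\xi_n\le\alpha qb2^{-j},
    \qquad
    \P(A)\ge\frac{\alpha}{10},
    \qquad
    \E\Biggl(\sum_{n=1}^{2^{j+1}}\xi_n\Biggm|A\Biggr)\le2qb,
  \end{equation}
  and, almost surely on $A$,
  \begin{equation}\label{eq:announce-2}
    \max_{k_j\le K\le k_{j+1}}\;\sum_{2^{j-1}<n\le2^j}\xi_n^{[K]}\ge\frac{qb\ell}{8}.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $d:=\max(0,\lfloor\log_2(D_j/b)\rfloor-3)$. Then
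  \[
    b2^d\le\min(D_j,2^{j-2}),
    \qquad
    \ell\le d+5.
  \]
  Take a stationary renewal process on $\Z$
  whose gaps are $2^j$ or $2^j+1$ with equal probabilities,
  and call its points \emph{anchors}.
  Each integer is an anchor with probability $1/(2^j+1/2)$.
  Independently, attach to all $n\in\Z$ independent random variables
  $\eta_n,\zeta_n\in\{0,1\}$ with means $\alpha$ and $q$, respectively,
  and $\tau_n$ distributed uniformly on $\{0,\dots,2^d-1\}$.
  The shift $T$ is mixing since the renewal process is aperiodic.

  An anchor $a$ is followed by its \emph{slots} $(a+bi,a+b(i+1)]$, $0\le i<2^d$.
  All slots of all anchors are disjoint.
  Set $\xi_n:=1$ if $\zeta_n=1$ and $n$ lies in slot number $\tau_a$
  of an anchor $a$ with $\eta_a=1$; otherwise set $\xi_n:=0$.
  Let $\FFF_s$ be generated by the set of anchors, all $\eta_n$,
  the $\zeta_n$ with $n\le s$,
  and the binary digit of weight $2^i$ in $\tau_a$
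  for all $a\in\Z$ and $0\le i<d$ such that
  \[
    s>a-k_j-b2^{i-1}.
  \]
  The sequence $(\xi_n)$ is adapted and stationary,
  and the first inequality in \eqref{eq:announce-1} holds.

  Let $A$ be the event that there is an anchor $a\in[2^{j-1},2^{j-1}+2^{j-2})$,
  that $\eta_a=1$,
  and that at least $(d-1)/2$ of the digits of weights $2^1,\dots,2^{d-1}$
  in $\tau_a$ are equal to 1 (which is automatic if $d\le1$).
  Then $\P(A)\ge\frac15\cdot\alpha\cdot\frac12$.
  On $A$ the slots of $a$ lie in $(2^{j-1},2^j]$,
  and only $a$ and the next anchor can have slots meeting $[1,2^{j+1}]$.
  As $A$ is independent of the $\zeta_n$, this proves \eqref{eq:announce-1}.

  On $A$, write $\tau:=\tau_a$ and consider the horizon
  $K:=k_j+b\tau\in[k_j,k_{j+1}]$.
  (The forecasts are computed for each fixed horizon,
  and only then is this value substituted.)
  The forecast for $n=a+b\tau-r$ is issued at time $a-k_j-r$,
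  when the digit of weight $2^i$ is known if and only if $r<b2^{i-1}$,
  and $\zeta_n$ is not yet known.
  For $-b\le r\le-1$, all of $\tau$ is known and $n$ is in slot $\tau$,
  so that $\xi_n^{[K]}=q$.
  These $n$ contribute $qb$ to the sum in \eqref{eq:announce-2}.

  Now suppose the digit of weight $2^i$ is 1, where $1\le i<d$,
  and let $b2^{i-1}\le r<b2^i$.
  The known digits are exactly those of weight greater than $2^i$.
  The number of the slot containing $n$ belongs to $[\tau-2^i,\tau)$,
  and so it agrees with $\tau$ in all the known digits.
  Hence $\xi_n^{[K]}=q2^{-i-1}$,
  and these $b2^{i-1}$ values of $n$ contribute $qb/4$.
  The ranges of $r$ for different $i$ are disjoint,
  so the total is at least $qb(1+(d-1)/8)\ge qb\ell/8$.
\end{proof}

We now superpose independent copies of this construction.
When $d=0$ it reduces to warnings of large observations that rarely materialize,
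a device familiar from one-step counterexamples such as those in \cite{Elton,MW}.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
  Let $\mu:=\int|y|\,\nu(\mathrm{d}y)$.
  By symmetry we may assume that the integral in \eqref{eq:sup} or \eqref{eq:sum}
  diverges over $y>0$.
  Let $p_h:=\nu([2^h,2^{h+1}))$, and choose $h_0\ge2$ with $\sum_{h\ge h_0}p_h\le1/2$.
  By a \emph{pair} we mean $(h,j)$ with $h\ge h_0$, $j\ge2$, and $p_h>0$.
  With $b$ and $\ell$ as in Lemma~\ref{lem:announce}, associate with it the numbers
  \[
    w:=2^hp_h\ell,
    \qquad
    Q:=\ell b2^{h-j}=\ell\max(1,2^{h-j}).
  \]
  If $Q\ge1$, then $b=1$ or $\ell\ge1$; in either case $b\le D_j$, and the lemma applies.

  We first find a set $\PPP$ of pairs,
  containing each $h$ at most once in case (a), such that
  \begin{equation}\label{eq:pairs}
    \sum_{(h,j)\in\PPP:\,Q\ge c}w=\infty\qquad\text{for every }c.
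  \end{equation}
  In case (a) we have $\sum_h2^hp_hL(2^h)=\infty$, where $L:=\sup_j\ell_j$.
  Since $\mu<\infty$, this forces $L(2^h)\to\infty$.
  For each large $h$ with $p_h>0$ choose one $j$ with $\ell_j(2^h)\ge L(2^h)/2$;
  then $j\ge2$ because $\ell_0$ and $\ell_1$ are bounded.
  Along these pairs $Q\to\infty$, and \eqref{eq:pairs} holds.

  In case (b) let $\PPP$ consist of all pairs, so that $\sum_{\PPP}w=\infty$.
  If $\sum_hh2^hp_h=\infty$, the pairs with $j\le h/2$ already give \eqref{eq:pairs},
  since they have $\ell\ge\ln2$ and $Q\ge2^{h/2}\ln2$.
  Suppose $\sum_hh2^hp_h<\infty$.
  A pair with $Q<c$ has $\ell<c$,
  and always $\ell\le D_j2^{h-j}=O(2^{h-\delta j})$.
  So for each $h$ the sum of $\ell$ over such pairs is $O(h)$.
  Their total weight $w$ is finite, and \eqref{eq:pairs} holds again.

  For $\gamma=2,3,\dots$ in turn we form a finite \emph{group} of pairs.
  Take previously unused pairs from $\PPP$ with $Q\ge\gamma^2$, one at a time,
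  and apply Lemma~\ref{lem:announce} to each of them with
  \[
    q:=\gamma/Q,
    \qquad
    \alpha:=\min(1,w/\gamma).
  \]
  Stop as soon as the sum of the probabilities $\P(A)$ over the group reaches $\ln\gamma$.
  This happens by \eqref{eq:pairs}, and the sum is then at most $1+\ln\gamma$.
  For each pair in the group,
  \begin{equation}\label{eq:parameters}
    2^hqb\ell=\gamma2^j,
    \qquad
    \E\xi_n\le p_h.
  \end{equation}
  Take the product of the probability spaces for all pairs in all groups,
  with the filtration generated by their filtrations.
  In case (b), redefine the sequence belonging to $(h,j)$
  to be 0 for $n\notin(2^{j-1},2^j]$.
  This preserves \eqref{eq:announce-1} and \eqref{eq:announce-2}.
  In both cases, for given $n$ and $h$
  there is now at most one pair $(h,j)$ whose $\xi_n$ is not identically 0.

  Let $h_n$ be the largest $h$ among the pairs with $\xi_n=1$,
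  and let $h_n:=0$ if there are no such pairs.
  By \eqref{eq:parameters}, $h_n$ is finite a.s.,
  $\P(h_n=h)\le p_h$ for $h\ge h_0$, and $\P(h_n=0)\ge1/2$.
  Adjoin further independent random variables $\Upsilon_{n,h}$, revealed at time $n$,
  and set $Y_n:=\Upsilon_{n,h_n}$.
  For $h\ge h_0$ with $p_h>0$, $\Upsilon_{n,h}$ has the distribution $\nu_h$
  obtained by conditioning $\nu$ on $[2^h,2^{h+1})$,
  and $\Upsilon_{n,0}$ has the distribution
  \[
    \frac{\nu-\sum_{h\ge h_0}\P(h_n=h)\nu_h}{\P(h_n=0)}\le2\nu.
  \]
  Then $(Y_n)$ is adapted and each $Y_n$ has distribution $\nu$.
  In case (a) the sequence is stationary,
  and the shift, being a product of mixing transformations, is ergodic.

  Fix a pair $(h,j)$ in the group $\gamma$, with its $(\xi_n)$ and $A$. We have
  \[
    2^h\xi_n-|\Upsilon_{n,0}|\le Y_n\le2^{h+1}\xi_n+Y'_n,
  \]
  where $Y'_n$ is the sum of $|\Upsilon_{n,0}|$
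  and the terms $2^{h'+1}\xi'_n$ belonging to all other pairs.
  The $Y'_n$ are independent of $A$, and $\E Y'_n\le4\mu$.
  Each horizon in $[k_j,k_{j+1}]$ equals $K_N$ for some $N\in[2^j,2^{j+1}]$.
  By \eqref{eq:announce-2} and \eqref{eq:parameters},
  on $A$ there is such an $N$ with
  \begin{equation}\label{eq:overforecast}
    \sum_{n=1}^NY_n^{[K_N]}\ge\frac{\gamma2^j}{8}-2\mu N.
  \end{equation}

  The observations themselves are unlikely to be so large.
  Given $A$, the sum $\sum_{n=1}^{2^{j+1}}Y'_n$ exceeds $\gamma2^j/32$
  with probability at most $256\mu/\gamma$.
  The sum $2^{h+1}\sum_{n=1}^{2^{j+1}}\xi_n$ does so
  with probability at most $128/\gamma$.
  Indeed, if $h\ge j$, then $b=1$,
  and by \eqref{eq:announce-1} it is nonzero with probability at most $2q\le2/\gamma$.
  If $h<j$, Markov's inequality gives the bound $128/\ell=128/Q\le128/\gamma^2$.
  When $A$ happens and neither sum exceeds $\gamma2^j/32$,
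  \eqref{eq:overforecast} implies
  \begin{equation}\label{eq:divergence}
    \sup_N\frac1N\sum_{n=1}^N\bigl(Y_n^{[K_N]}-Y_n\bigr)\ge\frac{\gamma}{32}-2\mu.
  \end{equation}
  The events $A$ in the group are independent,
  so at least one of them happens with probability at least $1-1/\gamma$.
  Therefore \eqref{eq:divergence} has probability at least
  \[
    1-\frac1\gamma-(1+\ln\gamma)\frac{256\mu+128}{\gamma}.
  \]
  Letting $\gamma\to\infty$, we see that the supremum in \eqref{eq:divergence}
  is infinite a.s.
\end{proof}

\section{An application to decision making}
\label{sec:decision}

In \cite[Section~4]{Vovk} the Bayesian strategy is shown to be nearly optimal
when the losses are bounded and the impact horizon is short.
In a stationary environment neither restriction is needed,
and the losses that a decision maker anticipates are correct on average.

Let $\mathbf{D}$ be a finite set of decisions.
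For each $d\in\mathbf{D}$, let the losses $(\lambda_n(d))$
form an integrable stationary sequence, with the same $T$ and filtration for all $d$.
The decision whose loss is determined at step $n$ has to be made at step $n-K_n$,
where $(K_n)$ is a horizon sequence.
A \emph{strategy} $A$ is thus a sequence
of $\FFF_{n-K_n}$-measurable random elements $A_n$ of $\mathbf{D}$.
Its actual and anticipated total losses are
\[
  \Loss_N(A):=\sum_{n=1}^N\lambda_n(A_n),
  \qquad
  \widehat{\Loss}_N(A):=\sum_{n=1}^N\E(\lambda_n(A_n)\mid\FFF_{n-K_n}).
\]
The \emph{Bayesian strategy} $B$ minimizes $\E(\lambda_n(d)\mid\FFF_{n-K_n})$ over $d$,
with ties broken by a fixed rule.

\begin{corollary}
  For any strategy $A$, almost surely,
  \[
    \lim_N\frac{\Loss_N(A)-\widehat{\Loss}_N(A)}{N}=0,
    \qquad
    \limsup_N\frac{\Loss_N(B)-\Loss_N(A)}{N}\le0.
  \]
\end{corollary}

\begin{proof}
  For the first statement, apply \eqref{eq:weighted}
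  to $Y_n:=\lambda_n(d)$ and $C_n:=\I\{A_n=d\}$, and sum over $d$.
  The second follows from the first, applied to $A$ and $B$,
  and from $\widehat{\Loss}_N(B)\le\widehat{\Loss}_N(A)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The moment needed for the strong law with a growing horizon
is determined by the number of horizons used while the sample size doubles.
For stationary sequences no extra moment is needed when this number is bounded,
or when each observation is forecast only once.
The following problems are not settled here:
\begin{itemize}
\item
  remove the assumption $K_N=O(N^{1-\delta})$ from Theorem~\ref{thm:main}(b)
  (Appendix~\ref{app:bounded} shows that the criterion then has to change its form);
\item
  decide whether Theorem~\ref{thm:ergodic} holds for all nondecreasing horizons,
  including those with jumps;
\item
  find the exact condition on $\nu$
  when the filtration is generated by the observations alone,
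  since our counterexamples use side information.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AR}
G.~Argiris and J.~M. Rosenblatt.
Forcing divergence when the supremum is not integrable.
\emph{Positivity}, 10:261--284, 2006.

\bibitem{Breiman}
L.~Breiman.
The individual ergodic theorem of information theory.
\emph{Annals of Mathematical Statistics}, 28:809--811, 1957.

\bibitem{Elton}
J.~Elton.
A law of large numbers for identically distributed martingale differences.
\emph{Annals of Probability}, 9:405--412, 1981.

\bibitem{Gundy}
R.~F. Gundy.
A decomposition for $L^1$-bounded martingales.
\emph{Annals of Mathematical Statistics}, 39:134--138, 1968.

\bibitem{HS}
P.~Hagelstein and A.~Stokolos.
Weak type inequalities for maximal operators associated to double ergodic sums.
\emph{New York Journal of Mathematics}, 17:233--250, 2011.

\bibitem{Kachurovskii}
A.~G. Kachurovskii.
A martingale ergodic theorem.
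\emph{Mathematical Notes}, 64:266--269, 1998.

\bibitem{Krengel}
U.~Krengel.
\emph{Ergodic Theorems}.
De Gruyter, Berlin, 1985.

\bibitem{Maker}
P.~T. Maker.
The ergodic theorem for a sequence of functions.
\emph{Duke Mathematical Journal}, 6:27--30, 1940.

\bibitem{MW}
G.~Morvai and B.~Weiss.
Nonparametric sequential prediction for stationary processes.
\emph{Annals of Probability}, 39:1137--1160, 2011.

\bibitem{Podvigin}
I.~V. Podvigin.
A martingale ergodic theorem.
\emph{Siberian Mathematical Journal}, 51:1125--1130, 2010.

\bibitem{Prokhorov}
Yu.~V. Prokhorov.
Some remarks on the strong law of large numbers.
\emph{Theory of Probability and Its Applications}, 4:204--208, 1959.

\bibitem{SV}
G.~Shafer and V.~Vovk.
\emph{Game-Theoretic Foundations for Probability and Finance}.
Wiley, Hoboken, NJ, 2019.

\bibitem{Vovk}
V.~Vovk.
A law of large numbers for predicting several steps ahead.
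arXiv:2508.17507, 2025 (version of April 2026).

\end{thebibliography}

\appendix
\section{Bounded variables and very long horizons}
\label{app:bounded}

Without stationarity, some restriction on the growth of $K_N$ is unavoidable
even for bounded variables.
The exact restriction resembles Prokhorov's criterion
for independent summands \cite{Prokhorov},
and it follows from \eqref{eq:Vovk} by standard chaining.

\begin{proposition}
  For a horizon sequence $(K_N)$,
  the law \eqref{eq:common} holds for all adapted sequences with $|Y_n|\le1$
  if and only if
  \begin{equation}\label{eq:Prokhorov}
    \sum_j\exp(-\epsilon2^j/k_j)<\infty\qquad\text{for every }\epsilon>0.
  \end{equation}
\end{proposition}

In particular, $K_N=o(N/\ln\ln N)$ is permitted,
whereas a horizon of the exact order $N/\ln\ln N$ is not.

\begin{proof}
  Write $m_j:=2^j/k_j$.
  Suppose \eqref{eq:Prokhorov} holds, so that $m_j\to\infty$.
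  Fix $\epsilon\in(0,1)$, $j$ with $\epsilon m_j\ge1$, and $N\le2^j$.
  Let $S(K):=\sum_{n=1}^NY_n^{[K]}$, where $Y_n^{[0]}=Y_n$.
  For $K<K'$, inequality \eqref{eq:Vovk} with the filtration $(\FFF_{n-K})$
  and the horizon $K'-K$ applies to $S(K)-S(K')$.
  Choose $r$ with $k_j<2^r\le2k_j$.
  For $i=1,\dots,r$ and each of the $2^i$ pairs $K<K'$
  of adjacent multiples of $2^{r-i}$ in $[0,2^r]$,
  use the error probability $2e^{-i(1+\epsilon m_j)}$.
  Outside an event of probability at most $6e^{-\epsilon m_j}$,
  all these pairs satisfy
  \[
    |S(K)-S(K')|\le8\cdot2^j\sqrt{\epsilon i2^{-i}}.
  \]
  Expanding $K$ in binary, we obtain
  $\max_{K\le k_j}|S(0)-S(K)|\le C\sqrt\epsilon\,2^j$
  with an absolute constant $C$.
  Apply this to the at most $1/\epsilon$ values
  $N=\lfloor i\epsilon2^j\rfloor$, $1\le i\le1/\epsilon$.
  Changing $N$ by 1 changes $S(0)-S(K)$ by at most 2.
  By the Borel--Cantelli lemma,
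  the sum in \eqref{eq:common} is therefore $O(\sqrt\epsilon\,2^j)$
  for all $N\in(2^{j-1},2^j]$ and all large $j$, a.s.,
  again with an absolute constant.
  This proves \eqref{eq:common}.

  For the converse we use the block example of \cite[Section~3]{Vovk}.
  For $j\ge1$ split $(2^{j-1},2^j]$ into $m'_j$ blocks of equal length at most $k_j$,
  where $m'_j$ is the smallest possible power of 2; then $m'_j\le\max(1,m_j)$.
  Let $Y_n$ be constant on each block,
  the values on different blocks being independent uniformly random signs.
  Set $Y_1:=0$ and take the filtration generated by $(Y_n)$.
  For $N=2^j$ all forecasts in \eqref{eq:common} vanish.
  If \eqref{eq:common} holds,
  the mean of the $m'_j$ signs used in $(2^{j-1},2^j]$ tends to 0 a.s.
  So $m'_j\to\infty$ and, by the second Borel--Cantelli lemma,
  the probabilities that this mean exceeds a given $\theta\in(0,1/2)$ are summable.
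  By Cram\'er's theorem they are at least
  $\exp(-\theta^2m'_j)\ge\exp(-\theta^2m_j)$ for large $j$,
  which gives \eqref{eq:Prokhorov}.
\end{proof}

\end{document}
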